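# A Short Proof of a Corrected Iteration Bound for a Kernel-Based Full-Newton Step Algorithm for the Special Weighted Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Geng, Zhang and Zhu stated an iteration bound for a full-Newton step algorithm for the special weighted linear complementarity problem with positive weights. We show that their statement is false for some strictly feasible starting points, and we give a short, self-contained proof of a corrected form. Let $\rho$ be the smaller of the mean-to-minimum ratios of the weights and of the initial complementarity products. If $\rho\le 16/9$, which covers all positive weights when the start is centered, the published theorem holds with every constant unchanged. For larger $\rho$ it holds once the parameter $K$ is multiplied by $\frac34\sqrt\rho$, both in the algorithm and in the bound. In general, a factor of this order is needed to keep the iterates feasible.

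**Key words:** weighted linear complementarity problem; interior-point algorithm; full-Newton step; iteration bound; counterexample

## 0 Introduction

Primal-dual interior-point methods (IPMs) for linear programming usually keep the products $x_is_i$ nearly equal [1]. Jansen *et al* [2] developed a target-following framework in which these products track general positive vectors, and in which the distance to a target is scaled by its smallest component. Potra [3] introduced the weighted linear complementarity problem (wLCP) and solved it by following the segment from the initial products to the prescribed weights. Asadi *et al* [4] followed such a path with full-Newton steps.

Full-Newton step IPMs for $P_*(\kappa)$-wLCP were later studied by Chi *et al* [5,6], and Ma *et al* [7] recently gave a short analysis of a modified Newton step for the unweighted problem. For the special wLCP, Geng, Zhang and Zhu [8] derived a direction from a kernel function with linear growth and stated an explicit iteration bound as their Theorem 1. We know of no other proof of that theorem, and of no earlier correction to it.

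That theorem cannot be proved in its full published generality, because it is false. The argument in Ref. [8] treats two scaled directions as orthogonal when they are orthogonal only in a weighted inner product. On a problem with two variables, the algorithm leaves the positive orthant in its second iteration and cannot continue.

We prove the published statement, with the same algorithm and constants, whenever either the weights or the initial products have a minimum of at least $9/16$ of their mean. The same proof covers every other strictly feasible start after one parameter is enlarged, and the order of this enlargement is necessary.

The proof uses two lemmas and one induction in place of the nine lemmas of Ref. [8], and it relies on no outside result. It measures the residual between the products and the target in a norm, so that moving the target costs one triangle inequality. A single estimate gives both feasibility and quadratic convergence of the step. The scaling of the norm is adapted from Refs. [1,2]. A neighborhood that shrinks with the path parameter is used in Refs. [3,4,8], and identity (7) below appears in scaled form in Ref. [8].

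Section 1 recalls the algorithm. Section 2 contains the two lemmas, and Section 3 proves the iteration bound. Section 4 gives the counterexample, and Section 5 concludes.

## 1 The Full-Newton Step Algorithm

Products, quotients, powers and inequalities of vectors are componentwise. The all-one vector is $e$, and $\|\cdot\|$ is the Euclidean norm. Given $A\in\mathbb R^{m\times n}$ of full row rank, vectors $b,c$ and weights $\omega>0$, the special wLCP is

$$Ax=b,\qquad A^Ty+s=c,\qquad xs=\omega,\qquad x,s\ge0. \tag{1}$$

Let $F^0$ be the set of $(x,y,s)$ that satisfy the two linear equations with $x,s>0$. Fix a start $(x^0,y^0,s^0)\in F^0$ and put

$$d=x^0s^0-\omega,\qquad \omega(t)=\omega+td\quad(0\le t\le1),$$

$$K_0=\max\left\{\max\frac{x^0s^0}{\omega},\ \max\frac{\omega}{x^0s^0}\right\}-1 .$$

For a point of $F^0$ and a target $w>0$, let $v=\sqrt{xs/w}$, $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$. The kernel function $2(z-1)-2\log z$ of Ref. [8] prescribes $d_x+d_s=2(v^{-1}-e)$. In the original variables, the direction solves

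$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=2\sqrt w\left(\sqrt w-\sqrt{xs}\right). \tag{2}$$

This system has a unique solution because $A\,\mathrm{diag}(x/s)A^T$ is positive definite. The full step leads to $(x^+,y^+,s^+)=(x+\Delta x,y+\Delta y,s+\Delta s)$.

For a parameter $K\ge0$ and $0<t\le1$, define

$$g(t)=\left[\frac14+\frac{4\sqrt2}{(4-t)^2}\right]t,\qquad \theta(t)=\frac{1-g(t)}{1+4K\sqrt n+Kt\,g(t)} . \tag{3}$$

The bracket increases on $[0,1]$ from $(1+\sqrt2)/4>5/9$ to $\gamma:=\frac14+\frac{4\sqrt2}{9}$. Hence

$$\tfrac59t\le g(t)\le\gamma t,\qquad \tfrac78<\gamma<1,\qquad 0<\theta(t)<1. \tag{4}$$

> **Algorithm 1**
>
> **Input:** $\varepsilon>0$, $K\ge0$ and $(x^0,y^0,s^0)\in F^0$.
>
> Set $(x,y,s):=(x^0,y^0,s^0)$ and $t:=1$.
>
> **While** $\|xs-\omega\|>\varepsilon$:
>
> 1. solve (2) with $w=\omega(t)$;
> 2. set $(x,y,s):=(x^+,y^+,s^+)$;
> 3. replace $t$ by $t_+:=(1-\theta(t))t$.

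With $K=K_0$ this is the algorithm of Ref. [8], and (3) is its rule (17). We write $(x^k,y^k,s^k)$ and $t_k$ for the values after $k$ iterations.

**Note 1** System (2) gives $\Delta x^T\Delta s=0$, that is, $\sum_i w_i(d_x)_i(d_s)_i=0$. Inequalities (12) and (13) of Ref. [8] use $d_x^Td_s=0$ instead, which can fail when the components of $w$ differ.

## 2 Analysis of the Algorithm

For $w>0$ define the norm $\|u\|_w=\|u/\sqrt w\|/\sqrt{\min w}$. Since $\min w\le\sqrt{w_i\min w}\le w_i$, we have

$$\|u/w\|\le\|u\|_w\le\|u\|/\min w. \tag{5}$$

The first lemma treats one step toward a fixed target.

**Lemma 1** Let $(x,y,s)\in F^0$, $w>0$ and $\delta:=\|xs-w\|_w\le\frac13$. Then $(x^+,y^+,s^+)\in F^0$ and

$$\|x^+s^+-w\|\le\tfrac54\,\delta^2\min w .$$

**Proof** By (5), $\|v^2-e\|\le\frac13$, so $v^2\ge\frac23e$ and $v\ge\frac45e$. Therefore

$$h:=\sqrt w-\sqrt{xs}=\frac{w-xs}{\sqrt w\,(e+v)}\quad\text{satisfies}\quad \|h\|^2\le\tfrac{25}{81}\delta^2\min w\le\tfrac5{16}\delta^2\min w .$$

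Put $p=\sqrt{s/x}\,\Delta x$ and $q=\sqrt{x/s}\,\Delta s$. By (2), $p^Tq=0$ and $p+q=2h/v$, so

$$\|p\|^2+\|q\|^2=4\|h/v\|^2\le6\|h\|^2\le\tfrac5{24}\min w<\min(xs). \tag{6}$$

Thus $|p|,|q|<\sqrt{xs}$, which means $|\Delta x|<x$ and $|\Delta s|<s$. The step preserves the linear equations, so the new point lies in $F^0$. Since $xs=(\sqrt w-h)^2$,

$$x^+s^+=xs+2\sqrt w\,h+pq=w+h^2+pq. \tag{7}$$

Finally, (6) gives

$$\|h^2+pq\|\le\|h\|^2+\tfrac12\left(\|p\|^2+\|q\|^2\right)\le4\|h\|^2\le\tfrac54\delta^2\min w.\qquad\square$$

The second lemma bounds the speed of the target. Define

$$\rho=\min\left\{\frac{e^T(x^0s^0)}{n\min(x^0s^0)},\ \frac{e^T\omega}{n\min\omega}\right\}\ge1. \tag{8}$$

**Lemma 2** For $0\le t\le1$, we have $\|d\|_{\omega(t)}\le K_0\sqrt{n\rho}$.

**Proof** Let $a$ be one of the vectors $x^0s^0$, $\omega$ that attains the minimum in (8), and write the other as $a\lambda$. Then $|d|=a|\lambda-e|$ and $\omega(t)=au$, where $u=(1-\tau)e+\tau\lambda$ for some $\tau\in[0,1]$. The weighted arithmetic-geometric mean inequality gives, for all $i,j$,

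$$u_iu_j\ge(\lambda_i\lambda_j)^\tau\ge\min\{1,\lambda_i\lambda_j\}.$$

Every component of $\lambda$ lies between $1/(1+K_0)$ and $1+K_0$. Hence $(\lambda_i-1)^2\le K_0^2$, and also

$$\frac{(\lambda_i-1)^2}{\lambda_i}=\lambda_i+\frac1{\lambda_i}-2\le\frac{K_0^2}{1+K_0}\le K_0^2\lambda_j .$$

Together these give $(\lambda_i-1)^2\le K_0^2u_iu_j$. Choosing $j$ with $a_ju_j=\min\omega(t)$, we obtain

$$\|d\|_{\omega(t)}^2=\sum_i\frac{a_i}{a_j}\cdot\frac{(\lambda_i-1)^2}{u_iu_j}\le K_0^2\,\frac{e^Ta}{\min a}=K_0^2n\rho.\qquad\square$$

## 3 The Iteration Bound

**Theorem 1** Let $\omega>0$, $(x^0,y^0,s^0)\in F^0$ and $K\ge\frac34K_0\sqrt\rho$. Then all iterates of Algorithm 1 lie in $F^0$, and the algorithm stops with $\|xs-\omega\|\le\varepsilon$ after at most

$$\left\lceil\frac{1+4K\sqrt n+\frac K4+\frac{\sqrt2K}9}{\frac34-\frac{4\sqrt2}9}\,\log\frac{\left(\frac1{16}+\frac{\sqrt2}9\right)\max\{\max(x^0s^0),\max\omega\}+\|x^0s^0-\omega\|}{\varepsilon}\right\rceil \tag{9}$$

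iterations, a negative value being read as zero. In particular, if $\rho\le16/9$, one may take $K=K_0$, and Theorem 1 of Ref. [8] holds as published.

**Proof** Put $\Lambda=\frac43K\sqrt n$, $D=\|d\|$ and $M=\max\{\max(x^0s^0),\max\omega\}$, and write $\theta=\theta(t)$. By Lemma 2 and (3)–(5), for all $0<t\le1$,

$$\|d/\omega(t)\|\le\|d\|_{\omega(t)}\le\Lambda,\qquad (1+3\Lambda)\theta\le1-\tfrac59t. \tag{10}$$

*Feasibility.* We show by induction that every iterate lies in $F^0$ and satisfies

$$\|xs-\omega(t)\|_{\omega(t)}\le t/3 .$$

At the start the left side is zero. Suppose the claim holds at $t$, and let $w=\omega(t)$ and $w^+=\omega(t_+)$. By Lemma 1, the new point lies in $F^0$ and

$$\|x^+s^+-w\|\le\tfrac5{36}t^2\min w. \tag{11}$$

By (10), $w=w^++\theta td\le(1+\theta\Lambda)w^+\le\frac43w^+$. Hence (5), (10) and (11) give

$$\|x^+s^+-w^+\|_{w^+}\le\frac{\|x^+s^+-w\|}{\min w^+}+\theta t\Lambda\le\frac t3\left(\frac59t+3\Lambda\theta\right)\le\frac t3(1-\theta)=\frac{t_+}3 ,$$

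which completes the induction. Since $w-\omega=td$, inequality (11) also yields

$$\|x^+s^+-\omega\|\le\Phi(t):=Dt+\tfrac17Mt^2. \tag{12}$$

*Number of iterations.* The bound (9) equals $\lceil\theta_*^{-1}\log(C/\varepsilon)\rceil$, where

$$L=1+4K\sqrt n+\left(\gamma-\tfrac{\sqrt2}3\right)K,\qquad \theta_*=\frac{1-\gamma}L,\qquad C=D+\frac\gamma4M .$$

The numerator of $\theta$ in (3) is at least $1-\gamma$. Its denominator is at most

$$1+4K\sqrt n+\gamma Kt\le L+\frac{Kt}2\le L\left(1+\frac t{8\sqrt n}\right).$$

Thus $\theta_*\le\theta+\theta t/(8\sqrt n)$. Because $|d|\le Me$, we have $7D+Mt\le8\sqrt nM$, and so

$$\frac{\Phi(t_+)}{\Phi(t)}=(1-\theta)\left(1-\frac{\theta Mt}{7D+Mt}\right)\le(1-\theta)\left(1-\frac{\theta t}{8\sqrt n}\right)\le\exp(-\theta_*). \tag{13}$$

Next, $\theta_*\le1/(8+24\Lambda)$ by (4), and $D\le\Lambda M$ by (10). Hence $\theta_*\le\frac18$ and $\theta_*D\le M/24$, which gives

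$$C\exp(-\theta_*)\ge(1-\theta_*)C\ge D-\tfrac1{24}M+\tfrac78\cdot\tfrac7{32}M\ge D+\tfrac17M=\Phi(1). \tag{14}$$

Combining (12)–(14), for $k\ge1$ we get

$$\|x^ks^k-\omega\|\le\Phi(t_{k-1})\le C\exp(-k\theta_*).$$

For $k=0$ the residual is $D\le C$. The stopping test is therefore met as soon as $k\ge\theta_*^{-1}\log(C/\varepsilon)$, if not before. $\square$

**Note 2** If $x^0s^0$ is a multiple of $e$, then $\rho=1$ for every $\omega>0$. Such starts form the usual central path, which exists whenever $F^0\ne\emptyset$ [1]. Every strictly feasible problem with positive weights therefore has starts for which the published theorem is true. As in Ref. [8], the work of finding the start is not counted.

## 4 A Counterexample

We now show that the hypothesis on $K$ cannot be dropped. Let $n\ge2$, $r=\sqrt{n-1}$, $R>1$ and $K_0>0$. Take $m=1$ and

$$A=(1,\dots,1,r),\qquad x^0=s^0=(R,\dots,R,1)^T,\qquad y^0=0,$$

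$$b=Ax^0,\qquad c=s^0,\qquad \omega=(1+K_0)x^0s^0 .$$

The start lies in $F^0$, the number $K_0$ agrees with its definition in Section 1, and $n\rho=r^2R^2+1$.

The first iteration has target $x^0s^0$ and leaves the point unchanged. The second has target $\sigma x^0s^0$ with $\sigma=1+K_0\theta(1)$. The last equation of (2) then reads

$$\Delta x+\Delta s=\beta x^0,\qquad \beta=2(\sigma-\sqrt\sigma)\ge\sigma-1=K_0\theta(1).$$

So $\Delta s$ and $\Delta x$ are the orthogonal projections of $\beta x^0$ onto the row space and the null space of $A$. Since $Ax^0=r^2R+r$ and $AA^T=2r^2$,

$$s_n^+=1+\frac\beta2(rR+1),\qquad x_n^+=1-\frac\beta2(rR-1). \tag{15}$$

**Failure of the published statement.** Take $n=2$, $R=201$ and $K=K_0=1$. Then

$$\theta(1)=\frac{1-\gamma}{1+4\sqrt2+\gamma}>0.016,$$

and (15) gives $x_2^+<-0.6$ and $s_2^+>0$. The new point is infeasible. Moreover, $\|x^+s^+-\omega\|>\omega_2=2$, so for any $\varepsilon\le2$ the algorithm enters a third iteration. That iteration is undefined, because it needs the square root of $x_2^+s_2^+<0$. Hence Theorem 1 of Ref. [8] is false without a further hypothesis.

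**Necessity of the factor $\sqrt\rho$.** For any $K\ge0$, formula (3) gives $\theta(1)\ge0.12/(1+5K\sqrt n)$. By (15), $x_n^+>0$ therefore requires

$$1+5K\sqrt n>0.06\,K_0\left(\sqrt{n\rho-1}-1\right).$$

For fixed $n$ and $K_0$ and large $R$, this forces $K\ge0.01K_0\sqrt\rho$. The hypothesis of Theorem 1 thus has the right order in $\rho$.

## 5 Conclusion

For positive weights, the iteration bound of Geng, Zhang and Zhu holds as published when $\rho\le16/9$, but not for all strictly feasible starts. It holds for every such start if $K=K_0\max\{1,\frac34\sqrt\rho\}$ is used in both the algorithm and the bound. Both facts follow from one estimate for the Newton step and one for the motion of the target. We do not claim that the threshold $16/9$ is the largest possible.
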